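# LLM-as-Judge on a Budget: A Short Proof by Studentization

Claude

*Autonomous unpublished manuscript*

## Abstract

The ROBIN-HOOD algorithm of Saha, Wagde and Kveton divides $B$ judge queries among $K$ prompt-response pairs whose Gaussian scores have unknown variances $\sigma_i^2$. Their main theorem bounds its worst-case error by $O\big(\sqrt{\sum_i\sigma_i^2\log(4KB/\delta)/B}\big)$ with probability $1-\delta$. We give a short, self-contained proof. One Student-type tail bound shows that an arm's index, at every greedy round, controls that arm's *final* error. The theorem follows by adding up the queries, with no upper confidence bound on the variances and no comparison with an optimal allocation. The proof covers every budget on which the algorithm can run, and gives the stated bound with constant $8$ when initial exploration takes at most half the budget. We also show that an absolute constant requires a condition of this kind, which the original statement lacks.

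## 1 Introduction

An LLM judge asked twice about the same response may return two different scores. Averaging reduces this noise, but some responses need many more repetitions than others, and the evaluator does not know which. Saha, Wagde and Kveton (2026) treat this as a bandit problem. Their algorithm, ROBIN-HOOD, explores uniformly and then keeps querying the pair with the largest inflated standard error. Their Theorem 5 says that it attains the known-variance error rate up to a logarithmic factor.

Their argument has four stages. It derives two-sided concentration of the empirical variances from Laurent and Massart (2000). It then traps each inflated variance between $\sigma_i^2$ and $3\sigma_i^2$. Next, it argues by contradiction that each pair receives a third of its ideal share of the budget. Finally, it applies a Gaussian tail bound at the resulting random sample sizes. Yet the theorem concerns only the errors, and the algorithm already ranks the pairs by their standard errors. *Can the errors be bounded directly by the quantities that the algorithm compares?*

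**Informal Problem Statement.** For ROBIN-HOOD with its original index and exploration length, bound $\max_i|s_i-\hat s_i|$ with high probability, using only elementary facts about Gaussian vectors.

**Contributions.**

- **(C1). A Short Proof (Sec. 4).** If the final worst-case error is $W$, then pair $j$ can have received only $O(\sigma_j^2\log(4KB/\delta)/W^2)$ greedy queries. Summing over $j$ bounds $W$ (Theorem 1). The proof consists of one lemma about i.i.d. normal samples and one chain of inequalities.
- **(C2). The Budget Condition (Remark 1).** The original hypothesis $B>16K\log(4/\delta)$ allows exploration to use the whole budget, and then the bound cannot hold with an absolute constant. Theorem 1 accounts for the cost of exploration, and Proposition 3 shows that this correction cannot be improved in general beyond a constant factor.

**Related Work.** Estimating several means uniformly well under unknown variances was studied by Antos et al. (2010). Carpentier et al. (2015) sample greedily by an upper confidence bound on the variance, an approach generalized by Shekhar et al. (2019) and Aznag et al. (2025). An index of essentially the form used by ROBIN-HOOD appears in Lalitha et al. (2023). These analyses control the variance estimates and then the pull counts. Lee et al. (2026) treat several judges with a different, two-phase algorithm, and assume a budget at least twice its exploration cost. We know of no other proof for ROBIN-HOOD itself.

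Our ingredients are classical. Dividing a final sample mean by an *earlier* sample standard deviation is the device of Stein (1945). Carpentier et al. also use the underlying independence, to convert pull counts into expected losses, and they compare indices at an arm's last pull. Bounding pull counts from above follows the usual UCB analysis (Auer et al., 2002), with $W$ in the role of the gap. Our contribution is to combine these so that the variance sandwich and the allocation lemma are no longer needed.

## 2 Problem Setup

**Notation.** We write $[n]=\{1,\dots,n\}$ and use natural logarithms. For $K$ arms, an integer budget $B$ and $\delta\in(0,1]$, let
$$
\Sigma=\sum_{i=1}^K\sigma_i^2,\qquad L=\log\frac{4KB}{\delta},\qquad t_0=\lceil 16L\rceil .
$$
This $t_0$ is the exploration length of Saha et al., rounded up to an integer.

**Problem Setting.** Each prompt-response pair is an arm. Let $X_{i,k}\sim\mathcal N(s_i,\sigma_i^2)$, for $i\in[K]$ and $k\in[B]$, be independent. The $k$-th pull of arm $i$ reveals $X_{i,k}$. For every $n\in[B]$, whether or not the arm is pulled that often, define
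$$
\bar X_{i,n}=\frac1n\sum_{k=1}^nX_{i,k},\qquad v_{i,n}=\frac1n\sum_{k=1}^n\big(X_{i,k}-\bar X_{i,n}\big)^2 .
$$

**Gaussian Facts.** We use three textbook facts.

- **(F1)** If $G\sim\mathcal N(0,1)$ and $x\ge0$, then $\mathbb P(G^2>x)\le 2e^{-x/2}$.
- **(F2)** Two jointly Gaussian vectors with zero cross-covariance are independent.
- **(F3)** Let $Q$ be the squared length of the orthogonal projection of a standard Gaussian vector onto a $d$-dimensional subspace. Then $Q$ is a sum of $d$ independent squared standard normals, so $\mathbb E\,e^{-uQ/2}=(1+u)^{-d/2}$ for all $u>-1$.

### 2.1 Objective and Performance Metric

Let $N_i$ be the final number of pulls of arm $i$, so that $\sum_iN_i=B$. The estimate of $s_i$ is $\hat s_i=\bar X_{i,N_i}$, and the worst-case error is
$$
W=\max_{i\in[K]}|\hat s_i-s_i| .
$$

## 3 Warm-Up: Counting Queries with Known Variance

This section is motivation only. Suppose the variances are known. Pull each arm once, and afterwards always pull an arm that maximizes its variance divided by its current count. Let $\theta=\max_i\sigma_i^2/N_i$.

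These ratios never increase, so at every greedy round the winning ratio is at least $\theta$. If arm $j$ is ever pulled greedily, its last pull gives $\theta\le\sigma_j^2/(N_j-1)$. Hence $(N_j-1)\theta\le\sigma_j^2$ for every $j$, and summing gives
$$
(B-K)\,\theta\le\Sigma .
$$

All this needs from $\theta$ is that it lies below the winning index at every greedy round. With unknown variances, the scaled final error $W^2/(8L)$ has the same property.

## 4 Main Result: Counting Queries with Unknown Variance

### 4.1 ROBIN-HOOD: Algorithm Description

The index of arm $i$, when it holds $n\ge t_0$ samples, is
$$
I_{i,n}=\frac1n\cdot\frac{v_{i,n}}{1-\sqrt{4L/n}} .
$$

> **Algorithm 1: ROBIN-HOOD (Saha et al., 2026).**
> 1. *Exploration.* Take $t_0$ samples from every arm.
> 2. *Greedy phase.* In each of the remaining $B-Kt_0$ rounds, pull an arm whose current index is largest, breaking ties arbitrarily.
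> 3. *Output.* Return $\hat s_i=\bar X_{i,N_i}$ for all $i\in[K]$.

The algorithm fits within its budget exactly when $B\ge Kt_0$. Since $n\ge16L$ implies $\sqrt{4L/n}\le1/2$, we have
$$
\frac{v_{i,n}}{n}\le I_{i,n}\le\frac{2v_{i,n}}{n}. \tag{1}
$$

### 4.2 Performance Analysis of Algorithm 1

**Theorem 1 (Worst-Case Error of ROBIN-HOOD).** *Let $\delta\in(0,1]$ and $B\ge Kt_0$, and put $B_*=B-(K-1)t_0$. With probability at least $1-\delta$,*
$$
W\le\sqrt{\frac{32\,\Sigma L}{B_*}} .
$$
*In particular, if $B\ge2Kt_0$, then with probability at least $1-\delta$,*
$$
\max_{i\in[K]}|s_i-\hat s_i|\le 8\sqrt{\frac{\sum_{i=1}^K\sigma_i^2}{B}\log\frac{4KB}{\delta}} .
$$

*Proof.* The only probabilistic input is the following lemma, proved in App. A.1. It does not involve the algorithm.

> **Lemma 2 (Earlier Standard Errors Bound Later Errors).** *With probability at least $1-\delta$, for all $i\in[K]$ and all integers $t_0\le n\le N\le B$,*
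> $$
> \text{(a)}\quad(\bar X_{i,N}-s_i)^2\le\frac{8L\,v_{i,n}}{n},\qquad\qquad\text{(b)}\quad v_{i,n}\le2\sigma_i^2 .
> $$

Work on this event. It covers all triples $(i,n,N)$, including those that the algorithm produces. Let $i$ be an arm with $|\hat s_i-s_i|=W$.

Consider a greedy round in which arm $j$ is chosen while holding $m$ samples. At that moment arm $i$ holds $n$ samples, for some $t_0\le n\le N_i$. Then
$$
W^2\;\le\;8L\,I_{i,n}\;\le\;8L\,I_{j,m}\;\le\;\frac{32L\,\sigma_j^2}{m}.
$$
The first step is (a) with $N=N_i$, together with (1). The second is the greedy rule. The third is (1) together with (b).

At the last greedy pull of arm $j$ we have $m=N_j-1\ge N_j-t_0$, so
$$
(N_j-t_0)\,W^2\le32L\,\sigma_j^2. \tag{2}
$$
If arm $j$ has no greedy pull, the left side is zero and (2) still holds. For arm $i$ itself, (a) and (b) with $n=N=N_i$ give $N_iW^2\le16L\sigma_i^2$. Adding this to (2) for all $j\ne i$ yields $B_*W^2\le32L\Sigma$.

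Finally, $B\ge2Kt_0$ implies $B_*\ge B/2$. ∎

**Remark 1 (Relation to the Original Statement).** Theorem 5 of Saha et al. asserts $W=O(\sqrt{\Sigma L/B})$ whenever $B>16K\log(4/\delta)$. For $B<Kt_0$, Algorithm 1 cannot finish exploring. For $B\ge Kt_0$, there are two ways to read the assertion.

- If the hidden constant may depend on $K$, Theorem 1 proves it for every such budget, because $B_*\ge B/K$.
- If the hidden constant is absolute, Theorem 1 proves it for $B\ge(1+c)Kt_0$ with any fixed $c>0$, because $B_*\ge cB/(1+c)$. Without such a margin the assertion is false, by the next result (proved in App. A.2).

**Proposition 3 (The Denominator $B_*$ Is Necessary).** *Let $K$ be sufficiently large and $\delta=1/K$. For every budget with $Kt_0\le B\le K^2$, there are positive variances for which Algorithm 1 satisfies*
$$
\mathbb P\Big(W^2>\frac{\Sigma L}{10B_*}\Big)>\delta .
$$
*One of these budgets has $B>16K\log(4/\delta)$ and $B_*=B/K$.*

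At that budget, the error exceeds $\sqrt{K/10}\cdot\sqrt{\Sigma L/B}$ with probability greater than $\delta$. The original allocation lemma misses this case because an over-pulled arm may have received all its pulls during exploration.

**Remark 2 (Optimism Is Not Used).** The proof uses the index only through (1). Theorem 1 therefore also holds for the uninflated index $I_{i,n}=v_{i,n}/n$ with the same exploration phase. In that case the same proof gives $16$ in place of $32$.

## 5 Conclusions

The guarantee for ROBIN-HOOD follows from comparing the final error with the winning index at each arm's last pull. Studentization makes this comparison possible without first bounding any empirical variance or pull count from below. The same count gives the cost of exploration.

**Future Directions.** Lemma 2(a) relies on Gaussian noise. With discrete ratings, an arm's first $n$ scores can all agree while its final error is nonzero. A substitute for this inequality, with a correspondingly modified index, would carry the counting argument over to the rating scales used in practice.

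## A Appendix for Sec. 4

### A.1 Proof of Lemma 2

Fix $(i,n,N)$ and drop the subscript $i$. If $\sigma=0$, both claims are trivial. Otherwise, shift and rescale so that $s=0$ and $\sigma=1$. Put
$$
G=\sqrt N\,\bar X_N\sim\mathcal N(0,1),\qquad Q=nv_n .
$$
The residual vector $(X_k-\bar X_n)_{k\le n}$ is the projection of $(X_1,\dots,X_n)$ onto the sum-zero hyperplane, so (F3) applies to $Q$ with $d=n-1$. Each residual has covariance $1/N-1/N=0$ with $\bar X_N$, so $G$ and $Q$ are independent by (F2).

If (a) fails, then, since $N\ge n$, we have $G^2>uQ$ with $u=8L/n\le1/2$. Conditioning on $Q$ and using (F1) and (F3),
$$
\mathbb P(G^2>uQ)\le2\,\mathbb E\,e^{-uQ/2}=2(1+u)^{-(n-1)/2}\le2e^{-un/4}=2e^{-2L}.
$$
Here we used $\log(1+u)\ge u-u^2/2\ge3u/4$, and $(n-1)/2\ge n/3$, which holds because $n\ge t_0\ge3$.

If (b) fails, then $Q>2n$. By Markov's inequality, (F3) with $u=-1/2$, and $\log2<3/4$,
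$$
\mathbb P(Q>2n)\le e^{-n/2}\,2^{(n-1)/2}\le e^{-n/8}\le e^{-2L}.
$$

There are at most $KB^2$ triples, so the total failure probability is at most $3KB^2e^{-2L}=3\delta^2/(16K)\le\delta$. ∎

### A.2 Proof of Proposition 3

This proposition is not used in the proof of Theorem 1.

Take $\sigma_1=1$ and $\sigma_j=\eta$ for $j\ge2$, where $0<\eta^2\le1/K$. Then $\Sigma\le2$. For $K\ge4$ we also have $L\le\log(4K^4)\le5\log K$, so $\Sigma L/10\le\log K$.

Write $X_{j,k}=s_j+\sigma_jZ_{j,k}$, with standard normals $Z_{j,k}$ that do not depend on $\eta$. The finitely many indices $I_{1,n}$ are almost surely positive and do not depend on $\eta$, while all other indices are proportional to $\eta^2$. So for small enough $\eta$, arm 1 receives every greedy pull with probability at least $1-1/K$. On that event $N_1=B_*$, and hence $W^2\ge G^2/B_*$, where $G=\sqrt{B_*}\,(\bar X_{1,B_*}-s_1)\sim\mathcal N(0,1)$.

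Integrating the normal density over $[\sqrt{\log K},\sqrt{\log K}+1]$ gives
$$
\mathbb P(G^2>\log K)\ge\frac{1}{\sqrt{2\pi}}\,e^{-(\sqrt{\log K}+1)^2/2}=K^{-1/2-o(1)},
$$
which exceeds $2/K$ for large $K$. Therefore $W^2>(\log K)/B_*\ge\Sigma L/(10B_*)$ with probability greater than $1/K=\delta$.

For the last claim, write $t_0(B)=\lceil16\log(4K^2B)\rceil$, which is nondecreasing in $B$. Let $B$ be the least positive integer with $B\ge Kt_0(B)$. For large $K$ the budget $K^2$ satisfies this inequality, so $1<B\le K^2$. By minimality,
$$
B-1<Kt_0(B-1)\le Kt_0(B)\le B,
$$
so $B=Kt_0(B)$. Thus $B_*=B/K$, and $B\ge16KL>16K\log(4/\delta)$. ∎
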